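# The Exact Limit of Stone's Constant for a Recursive Nearest Neighbor Regression Function Estimate

Claude

*Autonomous unpublished manuscript*

The estimate $m_n$ of Devroye and Wise averages nearest neighbor responses taken from disjoint blocks of data. Its consistency rests on Stone's inequality, whose constant is exponential in the dimension $d$. We ask whether one distribution can make this constant large for blocks of all lengths at once. Suppose that the norm is Euclidean and that the weight of every octave of block lengths tends to zero uniformly. It is shown that the supremum of $E\{m_n(X)\}$ over all distributions with $0\le Y\le1$ and $E\{Y\}=\beta$ tends to $\beta(2d-1-\beta)/(1+(2d-3)\beta)$. Thus the limiting constant is exactly $2d-1$. In $L_p$, $p>1$, the constant is asymptotic to $2d(p-1)^{p-1}/p^p$. For every other $\ell_q$ norm, and for all other weights allowed by Devroye and Wise, it remains exponential. Applications to discrimination and to neighbor ranks in finite point sets are included.

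*Key words and phrases:* recursive estimation, nearest neighbors, Stone's lemma, covering theorems, distribution-free inequalities, hubs.

## 1. INTRODUCTION AND SUMMARY

A small part of a population can supply the nearest neighbors of a much larger part. Distribution-free theory must limit this effect, and it usually pays with a constant that is exponential in the dimension. A recursive estimate, however, inspects the data at many resolutions in turn, and a distribution that is unfavorable at one resolution need not be unfavorable at the others. In this paper we determine how much of the effect survives.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Let $\mu$ be the law of $X$, and let $m(x)=E\{Y|X=x\}$. Cut the data into consecutive blocks of lengths $l_1,l_2,\ldots\ge2$. Let $Y_i^*$ be the response of the observation in block $i$ that is nearest to $x$ in the $\ell_q$ norm, with ties broken by index. The estimate of Devroye and Wise (1980) is

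$$m_n(x)=\sum_{i=1}^n w_{ni}Y_i^*,\qquad w_{ni}>0,\quad\sum_{i=1}^n w_{ni}=1.\tag{1}$$

It is recursive when $w_{ni}$ is proportional to a number $v_i$. They proved that it is universally consistent in $L_p$ when

$$l_n\to\infty,\qquad \max_i w_{ni}\to0.\tag{2}$$

The geometry of $\mathbb R^d$ enters through their Lemma 1, which applies an inequality of Stone (1977) to each block separately and gives

$$E\{|m_n(X)|^p\}\le\alpha\,E\{|Y|^p\}\quad\text{for all distributions of }(X,Y).\tag{3}$$

Write $\alpha_{np}$ for the least such $\alpha$. For bounded responses, put

$$\Psi_n(\beta)=\sup\big\{E\{m_n(X)\}:\ 0\le Y\le1,\ E\{Y\}=\beta\big\},\qquad 0<\beta<1.$$

The worst distribution may change with $n$, so consistency does not determine the limits of these quantities. They turn out to be governed by the condition

$$Q_n=\sup_{L>0}\ \sum_{i\le n:\ L\le l_i\le2L}w_{ni}\to0.\tag{4}$$

Condition (2) makes each block negligible, while (4) does the same for each octave of block lengths. Either one implies

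$$\sum_i w_{ni}/l_i\to0.\tag{5}$$

The usual bound for Stone's constant counts the cones in a covering of $\mathbb R^d$ (Devroye, Györfi and Lugosi, 1996, Lemma 5.3). For finite sets, in-degrees in the $k$-nearest neighbor graph are controlled by $k$ times the kissing number (Miller, Teng, Thurston and Vavasis, 1997). Points of high in-degree are known as hubs (Radovanović, Nanopoulos and Ivanović, 2010). Aldaz (2019) characterizes the corresponding $L_1$ bounds for averages over balls of one fixed radius. For metric spaces, see Collins, Kumari and Pestov (2020) and Györfi, Pestov, Walk and Weiss (2026). Stone's inequality and these analogues treat one scale at a time, and in $\mathbb R^d$ an exponential constant is then unavoidable. Dasgupta and So (2024) bound the time-averaged influence of a small set of observations on the nearest neighbor rule, under an upper doubling condition on the measure.

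We find the limit of $\Psi_n(\beta)$ for all $d$ and $\beta$ when $q=2$ and (4) holds. The main tool is a covering lemma: with many scales to choose from, Euclidean balls can cover almost all of the mass with multiplicity $2d-1$. Section 3 shows that both hypotheses are necessary for a subexponential constant. Section 4 gives the first-order behavior in $d$ of the $L_p$ constants.

## 2. BOUNDED RESPONSES

**THEOREM 1.** *If $q=2$ and (4) holds, then for all $d\ge1$ and $0<\beta<1$,*

$$\lim_{n\to\infty}\Psi_n(\beta)=\psi_d(\beta)=\beta+\frac{(2d-2)\beta(1-\beta)}{(2d-2)\beta+1-\beta}.$$

*Moreover, $E\{m_n(X)\}\le(2d-1)E\{Y\}+o(1)$ uniformly over all distributions with $0\le Y\le1$, and $2d-1$ cannot be lowered.*

*Remarks.* (i) The measure $\mu$ is arbitrary. It may have atoms, and distances may be tied.

(ii) Devroye and Wise mention the weights $v_i=i^a$, $a\ge-1$. With $l_i=i+1$, condition (4) holds only at the endpoint $a=-1$. It also holds for equal weights and $l_i=2^i$.

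(iii) Maximizing over $\beta$ shows that the worst bias $|E\{m_n(X)\}-E\{Y\}|$ tends to $(2d-2)/(1+\sqrt{2d-2})^2$. This is $0$ on the line, $6-4\sqrt2$ in the plane, and $4/9$ in space.

(iv) The theorem is asymptotic in $n$ for fixed $d$. The example in Section 3 shows that each octave of long blocks must have weight exponentially small in $d$ before the limiting constant is approached.

(v) In discrimination, $Y$ takes finitely many values and block $i$ casts a vote of weight $w_{ni}$ for $Y_i^*$. Let $L_n$ be the conditional probability of error of a plurality vote, and let $\pi=1-\max_jP\{Y=j\}$. The $k$-nearest neighbor rule can have error close to one when $\pi$ is exponentially small in $d$, at arbitrarily large sample sizes (Section 3). In contrast, we have

**THEOREM 2.** *If $q=2$ and (4) holds, then $E\{L_n\}\le2d\,\pi+o(1)$ uniformly over all distributions.*

(vi) There is also a deterministic consequence. For distinct points $x_1,\dots,x_N$ in Euclidean $\mathbb R^d$, let $R_{ij}=\#\{k:\|x_k-x_i\|\le\|x_j-x_i\|\}$ and $H_j=\sum_i1/R_{ij}$. Without ties, the mean of the $H_j$ is asymptotic to $\log N$.

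**THEOREM 3.** *For each $\varepsilon>0$, all but $o(N)$ indices satisfy $H_j\le(2d-1+\varepsilon)\log N$, uniformly over all point sets. This fails if $2d-1$ is replaced by a smaller number.*

*Proof of Theorem 1.* Below, $C$ and $c$ are positive constants depending only on $d$. Open and closed balls are written $U(x,r)$ and $S(x,r)$.

For $0<t<1$, let $r_t(x)$ be the least $r\ge0$ with $\mu(S(x,r))\ge t$. The balls $U_t(x)$ and $S_t(x)$ of this radius satisfy $\mu(U_t(x))\le t\le\mu(S_t(x))$. To allow for ties, let $\nu$ be the product of $\mu$ and Lebesgue measure on $\Omega=\mathbb R^d\times[0,1]$, and regard functions on $\mathbb R^d$ as functions on $\Omega$. Put

$$B_t(x)=(U_t(x)\times[0,1])\cup(S_t(x)\times[0,\kappa]),\qquad A_tf(x)=\frac1t\int_{B_t(x)}f\,d\nu,$$

where $\kappa\in[0,1]$ is chosen so that $\nu(B_t(x))=t$. We have $r_t(x)=0$ exactly when $\mu\{x\}\ge t$, and then $A_tf(x)=f(x)$.

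Fix $x$, and let $\phi(u)$ be the conditional mean of $Y_1$ given $\|X_1-x\|=r_u(x)$. A block of length $l$ has expected response $\int_0^1\phi(u)\,l(1-u)^{l-1}du$, and $\int_0^t\phi(u)\,du=tA_tm(x)$. Integration by parts gives

$$E\{m_n(x)\}=\int A_tm(x)\,W_n(dt),\qquad W_n(dt)=\sum_iw_{ni}\,l_i(l_i-1)t(1-t)^{l_i-2}dt.\tag{6}$$

Here $W_n$ is a probability measure. Since $l(l-1)t^2(1-t)^{l-2}\le e^2(lt)^2e^{-lt}$, summation over octaves yields

$$W_n(dt)\le CQ_n\,dt/t.\tag{7}$$

We shall dominate $A_tf$ by averages over a family of sets with small overlap. This takes four preliminary lemmas. The first is a stable form of a result of Rankin (1955), and the second is a variant of Stone's cone argument.

**LEMMA 1.** *There is an $\eta=\eta(d)\in(0,1/4)$ with the following property. Let $\theta_1,\dots,\theta_{2d-1}$ be unit vectors with pairwise inner products at most $2\eta$. Then there is an index $b$ such that any unit vectors $\zeta,\zeta'$ whose inner products with every $\theta_a$ are at most $2\eta$ satisfy*

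$$\langle\zeta,\zeta'\rangle>3/4,\qquad\langle\zeta,\theta_b\rangle<-3/4.$$

*Proof of Lemma 1.* Consider unit vectors with pairwise nonpositive inner products, and let $\theta$ be one of them. The projections of the others on $\theta^\perp$ again have nonpositive inner products, and only $-\theta$ can project to zero. By induction there are at most $2d$ vectors. If there are $2d$, each occurs with its negative, so they form an orthonormal basis together with its negatives.

Hence, when $\eta=0$, there is at most one admissible $\zeta$, and it equals $-\theta_b$ for some $b$. Counterexamples with $\eta\to0$ would have a convergent subsequence contradicting this. Q.E.D.

**LEMMA 2.** *Let $\lambda$ be a finite measure, $z\in\mathbb R^d$ and $\rho\ge0$. Suppose that each $x$ in a Borel set $T$ has a radius $r(x)>\eta\rho$ such that $\lambda(U(x,r(x)))\le s$ and $S(x,r(x))$ meets $S(z,\rho)$. Then $\lambda(T)\le Cs$.*

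*Proof of Lemma 2.* Split $T\cap S(z,2\rho)$ into $C$ sets of diameter at most $\eta\rho$. Each lies in the open ball of any of its members, and so has mass at most $s$.

Split the rest of $T$ among $C$ cones with apex $z$, in each of which unit directions differ by at most $1/2$. If $x,x'$ lie in the same part and $\|x'-z\|\le\|x-z\|$, then

$$\|x-x'\|\le\|x-z\|-\tfrac12\|x'-z\|<\|x-z\|-\rho\le r(x).$$

Letting $\|x-z\|$ approach its supremum shows that this part also has mass at most $s$. Q.E.D.

Taking $\rho=0$, and treating the points with $r_t(x)=0$ separately, we recover Stone's inequality:

$$\int A_tf\,d\mu\le C\int f\,d\mu\qquad(f\ge0).\tag{8}$$

The next lemma is the reason why the constant is $2d-1$ rather than $2d$.

**LEMMA 3.** *Let $S(x_b,r_b)$, $1\le b\le2d-1$, be balls of positive radius with nonempty intersection $P$. Assume that $r_a\le\eta r_b$ and $\|x_a-x_b\|\ge r_b$ for $a<b$. Let $T$ be the set of points $x$ outside all the $U(x_b,r_b)$ for which $0<r_s(x)\le\eta r_1$ and $S_s(x)$ meets $P$. Then $\mu(T)\le Cs$.*

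*Proof of Lemma 3.* For $x\in T$, let $y$ be the nearest point of $P$, and put $\rho=\|x-y\|\le r_s(x)$. Then $(1-\eta)r_b\le\|x_b-y\|\le r_b$. Let $\theta_b$ be the unit vector from $y$ toward $x_b$. If $\|z-x_b\|\ge r_b$ and $\|z-y\|\le2\eta r_b$, then expanding $\|z-x_b\|^2\ge\|y-x_b\|^2$ gives

$$\langle z-y,\theta_b\rangle\le\frac{\|z-y\|^2}{2\|x_b-y\|}\le2\eta\|z-y\|.\tag{9}$$

Taking $z=x_a$, $a<b$, shows that Lemma 1 applies to these vectors. Divide $T$ into $C$ classes such that, within a class, the index $b$ of Lemma 1 is constant and the points $y$ are within $\eta r_1$ of each other.

Let $x,x'$ be in one class, with $\|x'-x_b\|\le\|x-x_b\|$, and let $y,\rho,\theta_a$ be those belonging to $x$. Put $h=\|x'-y\|\le2\eta r_1$. Inequality (9) holds for $z=x$ and $z=x'$, with every index. If $h>0$, Lemma 1 gives

$$\tfrac34h\le-\langle x'-y,\theta_b\rangle\le\|x'-x_b\|-\|y-x_b\|\le\rho,$$

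and then

$$\|x'-x\|^2\le\rho^2-\tfrac32\rho h+h^2<\rho^2.$$

Thus either $x'\in U_s(x)$ or $x'=y$. In the latter case $\mu\{y\}\le s$, because $r_s(x')>0$. For a given $x$, these points $x'$ therefore have total mass at most $2s$. Letting $\|x-x_b\|$ approach its supremum gives the same bound for the whole class. Q.E.D.

**LEMMA 4.** *Let $f\ge0$, $\int f\,d\mu=\beta>0$ and $\sigma>0$. Let $F\subset\Omega$ satisfy $\nu(F)\ge\sigma\beta$, with $r_t(x)>0$ and $A_tf(x)\ge\sigma$ whenever $(x,v)\in F$. Then one can choose finitely many $x$ in the projection of $F$ so that the $S_t(x)$ are disjoint and the $B_t(x)$ cover a part of $F$ of measure at least $c\sigma^3\beta$.*

*Proof of Lemma 4.* Let $\lambda\le\mu$ be the projection of $\nu|_F$, and consider only points over which $F$ has a section of positive length. Let $T$ consist of those with $\lambda(U_t(x))\le\tau t$. By Fubini's theorem and Lemma 2 with $\rho=0$,

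$$\sigma t\,\lambda(T)\le\int_T\int_{S_t(x)}f\,d\mu\,\lambda(dx)\le C\tau t\beta.$$

Take $\tau=\sigma^2/(2C)$. Outside $T$ there is then a set of $\lambda$-measure at least $\sigma\beta/3$ on which $r_t$ is bounded away from zero.

From this set choose a point whose radius is less than twice the infimum. Delete all points whose closed balls meet its closed ball, and repeat. Each deletion removes mass at most $Ct$, by Lemma 2. The process stops after at most $1/t$ and at least $\sigma\beta/(3Ct)$ choices. Each chosen set covers more than $\tau t$ of $F$. Q.E.D.

Call a finite family of subsets of $\Omega$ of positive measure *thin* if no point lies in more than $2d-1$ of them. For $f\ge0$, let $G(\omega)$ be the largest average of $f$ over a member containing $\omega$, or zero if there is none. We call $G$ a *thin maximal function* of $f$.

**LEMMA 5.** *For every $\varepsilon\in(0,1)$ there is a $Q=Q(d,\varepsilon)>0$ with the following property. Let $\mu$ be arbitrary, let $0\le f\le1$, and let $W$ be a probability measure on $(0,1)$ with $W(dt)\le Q\,dt/t$. Then there are thin maximal functions $G_t$ of $f$, piecewise constant in $t$, such that*

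$$(W\times\nu)\{A_tf>G_t+\varepsilon\}\le\varepsilon\int f\,d\mu.$$

Covering at successive, widely separated scales is a device from ergodic theory; see Ornstein and Weiss (1987), and Hochman (2010), who also exploits intersections of spheres. Taking the largest averages first parallels the degree majorization argument of Erdős (1970).

*Proof of Lemma 5.* Assume $\beta=\int f\,d\mu>0$. Fix an integer $J\ge1/\varepsilon$, and put $\sigma=\varepsilon/(5J)$ and $\Delta=\sqrt Q$. Let $t_u$ be the $u$-quantile of $W$, with $t_0=0$ and $t_1=1$. Then

$$t_{u'}/t_u\le e^{-(u-u')/Q}\qquad(u'<u).\tag{10}$$

Let $E_{uj}=\{x:A_{t_u}f(x)\ge j/J\}$, $1\le j\le J$. The centered maximal function $M_\mu f$ over closed balls satisfies $\mu\{M_\mu f\ge a\}\le C\beta/a$, by Besicovitch's covering theorem (Mattila, 1995, Theorem 2.19). Also $A_tf\le M_\mu f$, since $A_tf$ is a convex combination of the averages over $U_t$ and $S_t$. Hence all the $E_{uj}$ lie in one set $E^*$ with $\mu(E^*)\le CJ\beta$.

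*Step 1: choice of intervals.* For an interval $I\subset(0,1)$, let $p_{I,j}(x)$ be the proportion of $u\in I$ with $x\in E_{uj}$. Let $I_1,\dots,I_J$ be the $J$ equal parts of $I$, from left to right. Along the $J$-adic intervals, $p_{I,j}(x)$ is a martingale with values in $[0,1]$, and it vanishes for $x\notin E^*$. By orthogonality of the increments, for any integer $h\ge1$ some generation $k\in[h,2h)$ satisfies

$$\sum_I\sum_{i,j}|I_i|\int(p_{I_i,j}-p_{I,j})^2d\mu\le J\mu(E^*)/h,$$

where $I$ runs over that generation. Take $h$ large, depending only on $d$ and $\varepsilon$. The Cauchy–Schwarz inequality then gives

$$\sum_I|I|\sum_j\int|p_{I_j,j}-p_{I,j}|\,d\mu\le\frac{J^2\mu(E^*)}{\sqrt h}\le\sigma\beta,\tag{11}$$

and we may also assume $|I|\mu(E^*)\le\sigma\beta$.

*Step 2: a thin family for each interval.* Fix $I=(a,b)$ in this generation. Call $x$ *heavy* if $\mu\{x\}\ge t_b$ and *light* if $\mu\{x\}<t_a$. At stage $0$, put $u_0=b$ and choose the sets $\{x\}\times[0,1]$ with $x$ heavy and $f(x)\ge1/J$. Associate with each of these the ball $S(x,0)$.

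Suppose that stages $0,\dots,i$ are complete. For $u\in I_j$, let $F_u$ be the set of points $(x,v)$, not yet covered, with $x$ light and $x\in E_{uj}$. Call $u\in I$ *eligible* if $u<u_i-\Delta$ and $\nu(F_u)\ge2\sigma\beta$. Stop if no $u$ is eligible. Otherwise choose an eligible $u_{i+1}$ within $\Delta$ of the supremum of the eligible values, and put $s=t_{u_{i+1}}$. Remove from $F_{u_{i+1}}$ all $(x,v)$ for which

(a) $S_s(x)$ meets an earlier ball, of radius $\rho$ say, and $r_s(x)>\eta\rho$; or

(b) $S_s(x)$ meets the intersection of $2d-1$ earlier balls.

We check below that this removes measure at most $\sigma\beta$. Light points have $r_s(x)>0$, so Lemma 4 applies to what remains. Add the resulting sets $B_s(x)$, with their balls $S_s(x)$, to the family.

Each stage after stage $0$ covers a new part of $E^*\times[0,1]$ of measure at least $c\sigma^3\beta$. The number of completed stages is therefore bounded by some $k_0=k_0(d,\varepsilon)$. Balls from one stage are disjoint, so rule (b) makes the family thin.

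To bound the removed mass, put $t=t_{u_i}$. The integral of $f$ over each earlier set is at least $t/J$, so there are at most $k_0J\beta/t$ earlier balls. By Lemma 2, each removes at most $Cs$ through (a).

Now consider points removed by (b) but not by (a). The $2d-1$ balls involved have positive radii and come from different stages. By (a), their radii decrease by a factor of at least $1/\eta$ from each to the next. Each center, and also $x$, lies outside all open balls of preceding stages, because a point above it was uncovered. Lemma 3 thus bounds the loss by $Cs$ for each such collection. Given the smallest ball $S(z,r)$ of the collection, each preceding stage has at most $3^d$ larger balls meeting it, since these are disjoint and each contains a ball of radius $r$ inside $S(z,3r)$. So there are at most $(3^dk_0)^{2d-2}k_0J\beta/t$ collections.

By (10), $s/t\le e^{-1/\sqrt Q}$. The total loss is therefore at most $\sigma\beta$ once $Q$ is small in terms of $d$ and $\varepsilon$.

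*Step 3: domination.* Let $G$ be the maximal function of the final family, and let

$$V_j=\{(x,v):\ x\text{ light},\ G(x,v)<j/J\}.$$

Take $u\in I_j$ at distance more than $\Delta$ from all the $u_i$, and let $i$ be the last stage with $u_i>u$. Then $u$ was not eligible after stage $i$, since otherwise $u_{i+1}\ge u-\Delta$. All sets from stages $1,\dots,i$ have average at least $j/J$, so $V_j$ was then uncovered. Hence $\nu(V_j\cap(E_{uj}\times[0,1]))<2\sigma\beta$. The other values of $u$ form a proportion at most $2\Delta k_0J^{2h}$ of $I_j$. For $Q$ small, it follows that

$$\int_{V_j}p_{I_j,j}\,d\nu\le3\sigma\beta.\tag{12}$$

Put $G_{t_u}=G$ for $u\in I$. If $A_{t_u}f(x)>G(x,v)+\varepsilon$, then $G(x,v)<j/J\le A_{t_u}f(x)$ for some $j\ge1$. This cannot happen at a heavy point. Each $x$ is neither heavy nor light for at most one $I$, so such points contribute measure at most $|I|\mu(E^*)\le\sigma\beta$. By (11) and (12), light points contribute at most

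$$\sum_I|I|\sum_j\int_{V_j}p_{I,j}\,d\nu\le(3J+1)\sigma\beta.$$

The total is at most $\varepsilon\beta$. Q.E.D.

We can now prove the upper bound. Order a thin family $B_1,B_2,\dots$ by decreasing averages $g_i$ of $f$, and put $D_i=B_i\setminus\bigcup_{j<i}B_j$. Then

$$G=\sum_ig_i1_{D_i},\qquad\sum_i1_{B_i\setminus D_i}\le2d-2.\tag{13}$$

For $0\le f\le1$ with $\int f\,d\mu=\beta$, set

$$a_i=\int_{D_i}f\,d\nu,\qquad b_i=\int_{B_i\setminus D_i}f\,d\nu,\qquad e_i=\int_{D_i}(1-f)\,d\nu.$$

Since $\nu(B_i)\ge a_i+b_i+e_i$, we have, with $0/0=0$,

$$g_i\nu(D_i)\le\frac{(a_i+b_i)(a_i+e_i)}{a_i+b_i+e_i}\le a_i+\frac{b_ie_i}{b_i+e_i}.$$

The function $be/(b+e)$ is increasing, concave and homogeneous of degree one, hence superadditive. Also $\sum a_i\le\beta$, $\sum b_i\le(2d-2)\beta$ and $\sum e_i\le1-\beta$. Therefore $\int G\,d\nu\le\psi_d(\beta)$. Under the hypothesis of Lemma 5,

$$\iint A_tf\,d\mu\,W(dt)\le\psi_d(\beta)+2\varepsilon\le(2d-1)\beta+2\varepsilon.\tag{14}$$

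With (6) and (7), this proves the upper bounds in Theorem 1.

For the lower bound, consider distinct points $z_{ua}$ with *levels* $1\le u\le M$ and *types* $0\le a\le K$. Say that $z_{vb}$ is *visible* from $z_{ua}$ if $v<u$ and $b\in\{0,a\}$. The points form a *$K$-fan* if, as seen from each $z_{ua}$, two conditions hold:

- visible points are strictly closer than all other points outside level $u$;
- among visible points, those on higher levels are strictly closer.

**LEMMA 6.** *Suppose that a norm admits $K$-fans for all $M$, where $K\ge1$, and that (5) holds. Then, for $p>1$ and $c_p=(p-1)^{p-1}/p^p$,*

$$\liminf_n\Psi_n(\beta)\ge\beta+\frac{K\beta(1-\beta)}{K\beta+1-\beta},\qquad\liminf_n\alpha_{np}\ge1+Kc_p.$$

*Proof of Lemma 6.* Let the level of $X$ be uniform. Independently, give type $0$ probability $\beta$ and each other type probability $(1-\beta)/K$. Let $Y$ be the indicator of type $0$, and put $\gamma=K\beta/(K\beta+1-\beta)$.

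Condition on the type of $X$, and take a block of length $l$. The probability that two of these $l+1$ points share a level is at most $(l+1)^2/M$. The probability that the block has no visible point is at most

$$\frac1M\sum_{u=1}^M\Big(1-\frac{\beta(u-1)}M\Big)^l\le\frac1M+\frac1{\beta l}.$$

Outside these events, the nearest neighbor is the highest visible point. Given the levels and which points are visible, it has type $0$ with probability $1$ if $X$ has type $0$, and with probability $\gamma$ otherwise.

Let $M$ grow fast enough with $n$. By (5), the conditional mean of $m_n(X)$ tends to $1$ and $\gamma$ in the two cases. This proves the first claim. By Jensen's inequality,

$$\liminf_n\alpha_{np}\ge1+(1-\beta)\gamma^p/\beta=1+K(1-\gamma)\gamma^{p-1}.$$

Choose $\beta$ so that $\gamma=1-1/p$. Q.E.D.

It remains to construct Euclidean $(2d-2)$-fans for $d\ge2$; for $d=1$ a constant $Y$ gives the lower bound. Let $\rho_M=1/4$ and $\rho_{u-1}=\rho_u^3$. With $\mathbf e_1,\dots,\mathbf e_d$ the coordinate vectors, put

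$$z_{u0}=\rho_u\mathbf e_d,\qquad z_{u\mathbf e}=\rho_u\mathbf e+\rho_u^3\mathbf e_d\quad(\mathbf e=\pm\mathbf e_1,\dots,\pm\mathbf e_{d-1}).$$

For $x$ on level $u$ and $z$ on level $v$, let $\Gamma=\|x\|^2-\|x-z\|^2=2\langle x,z\rangle-\|z\|^2$.

- If $v>u$, then $\|z\|>2\|x\|$, so $\Gamma<0$.
- If $v<u$ and $z$ is not visible, then $\Gamma\le2\rho_v^3-\rho_v^2<0$.
- If $z$ is visible, then $\langle x,z\rangle\ge\rho_u^3\rho_v\ge\rho_v^2$, so $\rho_v^2/2\le\Gamma\le2\|x\|\|z\|\le\rho_v$.

Since $\rho_{v-1}<\rho_v^2/2$, this is a fan. Finally, $\psi_d(\beta)/\beta\to2d-1$ as $\beta\to0$. Q.E.D.

*Proof of Theorem 2.* Let class $1$ be the most probable, put $f(x)=P\{Y\ne1|X=x\}$, and let $V$ be the weight of the votes at $X$ for other classes. An error requires either $Y\ne1$, or $Y=1$ and $V\ge1/2$. Thus

$$E\{L_n\}\le\pi+E\{(1-f(X))(4V-1)_+\}.$$

Given $X$, the variable $V$ has mean $\int A_tf(X)\,W_n(dt)$ and variance at most $Q_n$. By convexity and Lemma 5, the last expectation is at most $o(1)$ plus the supremum of $\int(1-f)(4G-1)_+d\nu$ over thin maximal functions $G$. Since $(4g-1)_+(1-g)\le g$ on $[0,1]$, this integral is at most $\sum_ig_i\nu(B_i)\le(2d-1)\pi$. Q.E.D.

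*Proof of Theorem 3.* Let $\mu$ be uniform on the points, and let $W(dt)=dt/(t\log N)$ on $(1/N,1)$. Let $T$ be the set of exceptional indices, $|T|=\beta N$, and let $f$ indicate the corresponding points. Then $A_tf(x_i)\ge(Nt)^{-1}\#\{j\in T:R_{ij}\le Nt\}$. Integrating and using (14),

$$\frac1{N\log N}\sum_{j\in T}(H_j-1)\le(2d-1)\beta+o(1).$$

Hence $\varepsilon\beta\le o(1)$.

For sharpness, take the Euclidean fan (only type $0$ if $d=1$), and replace each point of nonzero type by $k$ very close points. As seen from level $u>v$, the rank of $z_{v0}$ is at most $u-v+N/M$ for type $0$, and at most $(k+1)(u-v)+N/M$ for the other types. With $k$ fixed and $M\to\infty$, every $z_{v0}$ with $v\le M/2$ therefore has

$$H\ge\Big(1+(2d-2)\frac k{k+1}-o(1)\Big)\log N.$$

These points form a proportion of the set that is bounded away from zero. Q.E.D.

## 3. NECESSARY CONDITIONS FOR A SUBEXPONENTIAL CONSTANT

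In this section $q\in[1,\infty]$, the block lengths and the weights are fixed while $d$ varies.

**THEOREM 4.** *Assume (2), and let $p>1$. If $q\ne2$, or if (4) fails, then there is a $\delta>0$ such that for all large $d$,*

$$\sup_\beta\,\limsup_n\Psi_n(\beta)/\beta\ge e^{\delta d},\qquad\limsup_n\alpha_{np}\ge e^{\delta d}.$$

Thus, under (2), *the limiting constant for bounded responses is subexponential in $d$ if and only if $q=2$ and (4) holds, and it then equals $2d-1$.*

*Proof of Theorem 4.* For $q\ne2$, Lemma 6 shows that it suffices to find fans with exponentially large $K$. We take $z_{ua}=R^u\theta_a$.

For $q=\infty$, let $R=3$ and $\theta_0=(1,\dots,1)$, and let the other $\theta_a$ be the indicator vectors of the sets of $\lfloor d/2\rfloor$ coordinates. The distance from $z_{ua}$ to $z_{vb}$, $v\ne u$, is $R^u-R^v$ if $z_{vb}$ is visible, and at least $R^u$ otherwise. So we have a fan with $K=\binom d{\lfloor d/2\rfloor}$.

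For finite $q\ne2$, write $\xi^\#=\operatorname{sign}(\xi)|\xi|^{q-1}$, coordinatewise for vectors. Let $\xi$ equal $2$ with probability $s$ and $-1$ otherwise, where $(1-s)/s$ lies strictly between $2$ and $2^{q-1}$. Then $E\{\xi\}$ and $E\{\xi^\#\}$ have opposite signs. Let all coordinates of $\theta_1,\dots,\theta_K$ be independent copies of $\xi$, and put $\theta_0=\operatorname{sign}(E\{\xi^\#\})(1,\dots,1)$.

The mean of $\langle\theta_a^\#,\theta_b\rangle/d$ is positive for $b\in\{0,a\}$ and negative otherwise, and it does not depend on $d$. By Hoeffding's inequality, all these inner products have the signs of their means with positive probability, for some $K$ exponential in $d$. The norm is differentiable at $\theta_a$, with gradient $\lambda_a\theta_a^\#$ for some $\lambda_a>0$. Hence, for $v<u$ and $R\to\infty$,

$$\|z_{ua}\|-\|z_{ua}-z_{vb}\|=R^v\big(\lambda_a\langle\theta_a^\#,\theta_b\rangle+o(1)\big).$$

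For $v>u$ the left side is negative when $R$ is large. A large $R$ therefore gives a fan.

Now let $q=2$. Random sign vectors and Hoeffding's inequality provide unit vectors with

$$\langle\theta_a,\theta_b\rangle\le1/4\qquad(1\le a<b\le K),\tag{15}$$

where $K$ is exponential in $d$. Their mutual distances exceed $1$.

Suppose that, for infinitely many $n$, the blocks with lengths in some $[L,2L]$ have weight at least $Q>0$. By (5), $L\to\infty$ along these $n$. Let $X$ be uniform on far-apart translates of the star $\{0,\theta_1,\dots,\theta_K\}$, with $L'\in[2L,3L]$ points in all. Let $Y$ indicate the centers, so that $\beta=1/(K+1)$.

If $X$ is not a center, a block of length $l\in[L,2L]$ returns $1$ whenever it contains the center of the star of $X$ but not the point $X$. This has probability at least

$$(l/L')(1-2/L')^{l-1}\ge\tfrac13(1-1/L)^{2L}\ge\tfrac1{48}.$$

Hence $\Psi_n(\beta)/\beta\ge KQ/48$ and $\alpha_{np}\ge K(Q/48)^p$ along these $n$. Q.E.D.

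The stars also justify the comparison in Remark (v). For the $k$-nearest neighbor rule with $k\to\infty$ and $k/N\to0$, give each center mass asymptotic to $2k/(3N)$ and each other point half as much. Then $\pi=2/(K+2)$, while the probability of error is at least $K/(K+2)-o(1)$.

## 4. BOUNDS IN $L_p$

We now drop the boundedness of $Y$. Recall that $c_p=(p-1)^{p-1}/p^p$.

**THEOREM 5.** *Let $q=2$ and let (4) hold. For $p>1$,*

$$1+(2d-2)c_p\le\liminf_n\alpha_{np}\le\limsup_n\alpha_{np}\le\kappa_p,$$

*where*

$$\kappa_p=\min\Big\{2d-1,\ \big(1+((2d-2)c_p)^{1/p}\big)^p\Big\}.$$

*In contrast, $\liminf_n\alpha_{n1}$ grows exponentially in $d$.*

*Remarks.* (i) Both bounds are asymptotic to $2c_pd$ as $d\to\infty$, and both tend to $2d-1$ as $p\downarrow1$. We have not determined the exact value for fixed $p>1$ and $d\ge2$.

(ii) By Minkowski's inequality, the worst relative risk $\sup E\{|m_n(X)-m(X)|^p\}/E\{|Y|^p\}$ has the same asymptotic behavior in $d$. For squared error it is asymptotic to $d/2$.

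*Proof of Theorem 5.* We first show that every thin maximal function satisfies

$$\int G^pd\nu\le\kappa_p\int f^pd\mu.\tag{16}$$

For related bounds in terms of overlap, see Grafakos and Kinnunen (1998). The constant $2d-1$ follows from Jensen's inequality on each $B_i$. For the other constant, use (13) and put $s_i=\nu(D_i)/\nu(B_i)$. Hölder's inequality gives

$$g_i\nu(D_i)^{1/p}\le s_i\|f1_{D_i}\|_p+\big(s_i(1-s_i)^{p-1}\big)^{1/p}\|f1_{B_i\setminus D_i}\|_p.$$

Since $s(1-s)^{p-1}\le c_p$, Minkowski's inequality in $i$ proves (16).

By Lemma 5 and (7), for each $\varepsilon\in(0,1)$ and all large $n$,

$$\iint(A_tf-\varepsilon)_+^p\,d\mu\,dW_n\le\kappa_p\int f^pd\mu+\varepsilon\int f\,d\mu\tag{17}$$

for all $\mu$ and all $0\le f\le1$.

Now let $f\ge0$ satisfy $\int f^pd\mu=1$. Fix $1<H<R$, and put $f_\lambda=f\,1\{\lambda/R\le f\le\lambda R\}$. Apply (17) to $f_\lambda/(\lambda R)$, multiply by $(\lambda R)^p$, and integrate with respect to $d\lambda/\lambda$. This gives

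$$\int_0^\infty\!\!\iint(A_tf_\lambda-\varepsilon\lambda R)_+^p\,d\mu\,dW_n\,\frac{d\lambda}\lambda\le2(\kappa_p+\varepsilon R^{2p-2})\log R.\tag{18}$$

Write $g=A_tf(x)$ and $\tau=H^{-(p-1)/2}$. By (8), the pairs $(t,x)$ with $g^p\le\tau A_t(f^p)(x)$ contribute at most $C\tau$ to $\iint g^p\,d\mu\,dW_n$.

For any other pair, the values of $f$ above $Hg$ contribute at most $A_t(f^p)(x)/(Hg)^{p-1}\le\tau g$ to the average $g$. The values below $g/H$ contribute at most $g/H$. Hence, for $gH/R\le\lambda\le gR/H$,

$$A_tf_\lambda(x)-\varepsilon\lambda R\ge(1-\tau-H^{-1}-\varepsilon R^2)\,g.$$

For $H$ large and $\varepsilon$ small, (18) now yields

$$\iint(A_tf)^p\,d\mu\,dW_n\le C\tau+\frac{\log R}{\log(R/H)}\cdot\frac{\kappa_p+\varepsilon R^{2p-2}}{(1-\tau-H^{-1}-\varepsilon R^2)^p}.$$

Let $\varepsilon\to0$, then $R\to\infty$, then $H\to\infty$. By (6) and Jensen's inequality, the function $\bar m_n(x)=E\{m_n(x)\}$ satisfies

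$$\int|\bar m_n|^pd\mu\le(\kappa_p+o(1))\,E\{|Y|^p\}$$

uniformly over all distributions.

Given $X$, the variables $Z_i=Y_i^*-E\{Y_i^*|X\}$ are independent and centered. By (8) and the one-block case of (6), $E\{|Z_i|^p\}\le2^pC\,E\{|Y|^p\}$. Since $w_{ni}\le Q_n$, the Marcinkiewicz–Zygmund inequality gives

$$E\{|m_n(X)-\bar m_n(X)|^p\}\le C_pE\Big\{\Big(\sum_iw_{ni}^2Z_i^2\Big)^{p/2}\Big\}\le C_pQ_n^{\min(p-1,\,p/2)}\sum_iw_{ni}E\{|Z_i|^p\}.$$

This is $o(1)E\{|Y|^p\}$ uniformly, which proves the upper bound. The lower bound follows from Lemma 6 and the Euclidean fan, or from a constant $Y$ when $d=1$.

Finally let $p=1$, and take $K\ge5$ vectors satisfying (15). Let $\mu_0$ be the law of $T\theta_A$, where $A$ is uniform on $\{1,\dots,K\}$ and $T$ is independent of $A$, with $P\{T\le\rho\}=\rho^a$ on $[0,1]$ and $2^a=\sqrt K$. The ball $S(\rho\theta_b,\rho)$ meets its own ray within distance $2\rho$ of the origin, and the other rays within distance $\rho/2$. Its $\mu_0$-mass is therefore at most $2\rho^a/\sqrt K$.

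Move mass $\varepsilon$ to the origin, so that $\mu=(1-\varepsilon)\mu_0+\varepsilon\delta_0$, and let $Y=1\{X=0\}$. A block of length $l$ returns $1$ with probability at least

$$l\varepsilon(1-\varepsilon)^l\int_0^1\Big(1-\frac{2u}{\sqrt K}\Big)^{l-1}du=\varepsilon(1-\varepsilon)^l\,\frac{\sqrt K}2\Big(1-\Big(1-\frac2{\sqrt K}\Big)^l\Big).$$

Divide by $E\{Y\}=\varepsilon$, let $\varepsilon\to0$, and use (5). This gives $\liminf_n\alpha_{n1}\ge\sqrt K/2$. Q.E.D.
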